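# Note on minimax rates for testing whether many error densities have the same shape

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the regression model $y_{tj}=m(x_t)+\sigma(x_t)e_{tj}$, with $n$ observations at each of $T$ design points and $m,\sigma$ unrestricted, we test whether the error density is the same at all points. When the $x_t$ are years, this is the hypothesis that the standardized log income density is time-invariant. We assume that the standardized densities have bounded support and known Sobolev smoothness $\beta>1/2$, and that $T\asymp n^\tau$ for a fixed $\tau\ge0$. We find the minimax separation rate, with its logarithmic factors, in the $L_2$ distance modulo location and scale. There are four regimes. The rate for known $m,\sigma$ is attainable if and only if $\tau\le2\beta-3/2$. For larger $\tau$ and $\beta\ge1$, the rate stops at $(n\log n)^{-\beta/2}$. For $\beta<1$ it first loses a logarithm, and then stops at $(\log n/n)^{1/2}$. We also close the logarithmic gap in Collier's bounds for testing whether two curves in Gaussian white noise differ by a shift.

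AMS classification: 62G10, 62G07, 62C20.

JEL classification: C12, C14, D31.

Keywords: Nonparametric regression; Error density; Shape invariance; Minimax testing; Income distribution.

## 1. Introduction

Suppose that a regression is observed with replications,

$$y_{tj}=m(x_t)+\sigma(x_t)e_{tj},\qquad t=1,\dots,T,\quad j=1,\dots,n, \tag{1.1}$$

where nothing is known about $m$ and $\sigma>0$. The errors at $x_t$ have an unknown density $f_t$ with mean zero and variance one. We want to test

$$H_0:\quad f_1=f_2=\dots=f_T. \tag{1.2}$$

This hypothesis occurs twice in the study of British incomes by Li and Chai (Discussion Paper A-554). With $x_t$ an age, it is part of the assumption under which they pool all residuals into one kernel estimator. With $x_t$ a year, it is the hypothesis of Hildenbrand and Kneip (1996) on standardized log incomes, which they judge from superimposed curves to hold approximately. We ask how small a departure from (1.2) can be detected, how much is lost by not knowing $m$ and $\sigma$, and how much is gained from more years.

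For directly observed data, the minimax theory goes back to Ingster; see Ingster and Suslina (2003). Zhan and Hart (2014) and Kim (2021) compared a large number of distributions. Pardo-Fernández (2007) compared a fixed number of error distributions through residuals. Kneip and Utikal (2001) studied the British income densities by principal components.

The closest work is Collier (2012), on testing whether two periodic curves of smoothness $s$, in white noise of level $\sigma$, differ by a shift. He obtained the upper bound $(\sigma^2\sqrt{\log\sigma^{-1}})^{2s/(4s+1)}$ and the lower bound $\sigma^{4s/(4s+1)}$, and asked whether the logarithm is needed. We know of no earlier determination of the minimax rate for (1.2), even for $T=2$.

Several ideas below come from related problems. Bigot and Gadat (2010) treated unknown shifts as a deconvolution. Bandeira, Niles-Weed and Rigollet (2020) derived lower bounds from signals whose shift invariants agree to a high order. Romanov, Bendory and Ordentlich (2021) found a logarithmic threshold for aligning a Gaussian signal. Perry et al. (2016) applied the second moment method to synchronization. Replacing the terms of a Taylor polynomial by U-statistics is a classical way to remove bias.

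Section 2 lists the assumptions and six lemmas. Section 3 gives the rate, two tests and the lower bounds. Section 4 returns to the income problem.

## 2. Assumptions and Preliminaries

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mathbb R)$. Put

$$\varphi_f(\omega)=\int e^{i\omega x}f(x)\,dx,\qquad \|f\|_\beta^2=\frac1{2\pi}\int(1+\omega^2)^\beta|\varphi_f(\omega)|^2d\omega .$$

Assume that

(i) the $e_{tj}$ are independent, and $m_t=m(x_t)\in\mathbb R$ and $\sigma_t=\sigma(x_t)>0$ are arbitrary;

(ii) each $f_t$ lies in the class $\mathcal F$ of densities supported in $[-M,M]$, with mean $0$, variance $1$ and $\|f\|_\beta\le L$;

(iii) $\beta>1/2$, $M\ge3$ and $L\ge\|f_*\|_\beta+1$ are known, where $f_*$ is the fixed density constructed below;

(iv) $T\ge2$ and $T\asymp n^\tau$ for a fixed $\tau\ge0$.

By (iii), the densities in $\mathcal F$ are uniformly bounded. Let $f^{u,v}$ be the density of $u+ve$ when $e$ has density $f$. We measure departures from $H_0$ by

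$$d(f,g)=\inf_{u\in\mathbb R,\,v>0}\|f-g^{u,v}\|,\qquad \Delta^2=\frac1{T(T-1)}\sum_{s\ne t}d(f_s,f_t)^2 .$$

Define

$$R_n(\rho)=\inf_{\text{tests}}\Big\{\sup_{H_0}P(\text{reject})+\sup_{\Delta\ge\rho}P(\text{accept})\Big\},$$

where the suprema include all $m_t,\sigma_t$. We call $\rho_n$ the *minimax separation rate* if, for every $\alpha\in(0,1)$, there are $c_\alpha,C_\alpha>0$ with

$$\limsup R_n(C_\alpha\rho_n)\le\alpha,\qquad \liminf R_n(c_\alpha\rho_n)\ge1-\alpha .$$

Throughout, $n$ is large and $\delta=n^{-1}\log n$. The constants $c,C$ may change from line to line. Inside proofs they do not depend on the small tuning constant $c_1$, which is always chosen last.

**Lemma 2.1.** Let $Z_i,Z_j'$ be independent. Let $h_{ij}=h_{ij}(Z_i,Z'_j)$ be bounded, with mean zero in each argument. Put

$$\mathsf A=\max\|h_{ij}\|_\infty,\qquad \mathsf C^2=\sum Eh_{ij}^2,$$

$$\mathsf B^2=\max\Big\{\max_j\Big\|\sum_iE(h_{ij}^2|Z_j')\Big\|_\infty,\ \max_i\Big\|\sum_jE(h_{ij}^2|Z_i)\Big\|_\infty\Big\},$$

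$$\mathsf D=\sup\Big\{\sum Eh_{ij}a_i(Z_i)b_j(Z_j'):\ \sum Ea_i^2\le1,\ \sum Eb_j^2\le1\Big\}.$$

There is an absolute $C$ such that, for all $x>0$,

$$P\Big\{\Big|\sum h_{ij}\Big|>C(\mathsf Cx^{1/2}+\mathsf Dx+\mathsf Bx^{3/2}+\mathsf Ax^2)\Big\}\le Ce^{-x}.$$

**Proof.** See Giné, Latała and Zinn (2000, Section 3). ∎

**Lemma 2.2.** If $f,g\in\mathcal F$ and $\|f-g^{u,v}\|\le\varepsilon\le c$, then $|u|+|v-1|\le C\varepsilon$.

**Proof.** The density $g^{u,v}$ gives mass at least $1/2$ to $[-M,M]$ and is bounded by $C/v$. Hence $v\le C$ and $|u|\le C$, so both densities are supported in a fixed interval. Comparing their first two moments gives $|u|+|u^2+v^2-1|\le C\varepsilon$. ∎

The next lemma will remove the bias caused by standardization. Let $\mathbb D=\{\vartheta\in\mathbb C^2:|\vartheta|\le1/2\}$ in the maximum norm. Let $V_1,\dots,V_{n_1}$, with $n_1\asymp n$, be i.i.d. uniformly bounded vectors in $\mathbb R^2$ with mean $\theta$, where $|\theta|\le1/8$. For $\Psi$ holomorphic near $\mathbb D$ with values in a Hilbert space, put

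$$U\Psi=\sum_{k=0}^{q}\frac1{k!}\binom{n_1}k^{-1}\sum_{i_1<\dots<i_k}D^k\Psi(0)[V_{i_1},\dots,V_{i_k}],\qquad q=\lfloor n^{3/4}\rfloor. \tag{2.1}$$

**Lemma 2.3.** Let $1\le K\le\sqrt{n\log n}$ and $\ell=K^2/n$. If $\|\Psi(\vartheta)-\Psi(\theta)\|\le B(e^{CK|\vartheta-\theta|}-1)$ on $\mathbb D$, then

$$\|EU\Psi-\Psi(\theta)\|\le Be^{-\sqrt n},\qquad E\|U\Psi-\Psi(\theta)\|^2\le CB^2\ell e^{C\ell}.$$

**Proof.** We may take $B=1$ and $\Psi(\theta)=0$. Let $p$ be the Taylor polynomial of degree $q$ at $0$. Cauchy's estimate gives $\|p-\Psi\|\le2^{-q}e^{CK}\le e^{-\sqrt n}$ for $|\vartheta|\le1/4$. Since $EU\Psi=p(\theta)$, the first claim follows.

The statistic (2.1) is the unique symmetric function of the $V_i$ that is affine in each argument and equals $p$ on the diagonal. It is therefore unchanged if $D^k\Psi(0)$ is replaced by $D^kp(\theta)$ and $V_i$ by $V_i-\theta$. After this replacement, terms with different index sets are orthogonal.

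Let $|V_i-\theta|\le C_1$. Cauchy's estimate in $k$ variables gives

$$\frac1{k!}\big\|D^kp(\theta)[V_1-\theta,\dots,V_k-\theta]\big\|\le(eC_1/r)^k\sup_{|\vartheta-\theta|\le r}\|p(\vartheta)\|.$$

Take $r=2eC_1\sqrt{k/n_1}=o(1)$ and use $\binom{n_1}k^{-1}\le(k/n_1)^k$. The part of order $k\ge1$ then has second moment at most

$$4^{-k}\big(e^{C\sqrt{k\ell}}-1+e^{-\sqrt n}\big)^2\le Ck2^{-k}\ell e^{C\ell}.$$

Summing over $k$ finishes the proof. ∎

All lower bounds perturb one density. Let $f_*$ be the density of

$$U_0+U_1+U_2+U_3+\sum_{i\ge1}\frac{Z_i}{10i^2},$$

where the summands are independent. Here $U_1,U_2,U_3$ are uniform on $[-\frac1{20},\frac1{20}]$, and the $Z_i$ have density $\cos^2(\pi x/2)$ on $[-1,1]$. The variable $U_0$ is uniform on the symmetric interval that makes the total variance one.

Then $f_*$ is even, infinitely differentiable and supported in $[-2.1,2.1]$. On $[-1,1]$ it equals a constant $f_*(0)\in(1/4,1/3)$. Its transform $\varphi_*$ decays faster than every power and has zeros of order at least three on $20\pi\mathbb Z\setminus\{0\}$.

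The ratio $f_*^{(j)}/f_*$ is the conditional expectation, given the sum, of the product of the location scores of $Z_i/(10i^2)$, $i\le j$. Therefore

$$\int (f_*^{(j)})^2/f_*\le C^j(j!)^4. \tag{2.2}$$

Let $\pi$ be the law of $m=(10n)^{-1}\sum_{i\le n}e_i'$, where the $e'_i$ are i.i.d. with density $f_*$. Note that $|m|\le1/4$. Let $P_*$ be the law of $(m,y)$, where $y_i=m+e_i$, $i\le n$, and the $e_i$ are further independent variables with density $f_*$. Write $\pi_y$ for the posterior density of $m$, and put $N_q^2=\int(\pi_y^{(q)})^2/\pi_y$.

**Lemma 2.4.** For integers $1\le q\le\log^2n$,

$$E_*N_q^2\le(Cnq)^q,\qquad \int|\pi_y^{(q)}|\le N_q,\qquad |\varphi_{\pi_y}(\xi)|\le N_q|\xi|^{-q}.$$

**Proof.** The last two bounds follow from the Cauchy–Schwarz inequality and integration by parts.

Adding $10z$ to every $e_i'$ and subtracting $z$ from every $e_i$ adds $z$ to $m$ and leaves $y$ fixed. Hence $(\pi_y^{(q)}/\pi_y)(m)$ is the conditional expectation, given $(m,y)$, of $q!$ times the coefficient of $z^q$ in

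$$\prod_{i\le n}G(e_i',10z)\,G(e_i,-z),\qquad G(e,z)=\sum_{j=0}^q\frac{z^jf_*^{(j)}(e)}{j!\,f_*(e)} .$$

The factors are independent with mean one. By (2.2), each has second absolute moment at most $1+C|z|^2$ for complex $z$ with $q|z|\le c$. Cauchy's formula on $|z|=\sqrt{q/n}$ gives $E_*N_q^2\le(q!)^2(n/q)^qe^{Cq}$. ∎

**Lemma 2.5.** Let $\zeta,\zeta'$ be independent vectors of independent symmetric signs. If a matrix $B$ satisfies $\|B\|_{\rm op}^2\le\epsilon\le1/2$, then

$$e^{(1-\epsilon)\|B\|_{\rm HS}^2/2}\le Ee^{\zeta^\top B\zeta'}\le e^{(1+\epsilon)\|B\|_{\rm HS}^2/2}.$$

**Proof.** Replacing the signs by standard normal variables gives the upper bound $\det(I-B^\top B)^{-1/2}$. Now use $-\log(1-x)\le x+x^2$ on $[0,1/2]$.

For the lower bound, average over $\zeta$, use $\log\cosh x\ge x^2/2-x^4/12$, and apply Jensen's inequality in $\zeta'$. A row $B_k$ satisfies $E(B_k\zeta')^4\le3|B_k|^4\le3\epsilon|B_k|^2$, which gives the claim. ∎

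**Lemma 2.6.** Let $b_1,\dots,b_T$ be independent Euclidean vectors with entries in $[-1,1]$, each supported on at most two adjacent coordinates. Suppose $P(b_t(j)\ne0)\le p$ and $|Eb_t|\le1/T$ for all $t,j$. There is an absolute $C_0$ such that, if $\gamma\ge1$ and $pe^{C_0\gamma}\le1$, then

$$E\exp\Big(\frac{2\gamma}T\Big|\sum_tb_t\Big|^2\Big)\le e^{C_0\gamma}.$$

**Proof.** Centre the vectors, symmetrize with independent signs $\varepsilon_t$, and separate even from odd coordinates by the Cauchy–Schwarz inequality. With $g=32\gamma$, it then suffices to bound

$$E\prod_j\exp\Big\{\frac gT\Big(\sum_t\varepsilon_tb_t(j)\Big)^2\Big\}, \tag{2.3}$$

where $j$ runs through one parity class. Each $b_t$ meets at most one such $j$, so the factors are independent given the $b_t$.

Let $k_j=\#\{t:b_t(j)\ne0\}$ and $\mu_j=Ek_j$. Then $\sum k_j\le T$ and $\mu_j\le Tp$. Call $k$ *large* if $k\ge2$ and $k>T/(4g)$. If $k_j$ is not large, the conditional mean of the $j$th factor is at most $e^{2gk_j/T}$. This is trivial for $k_j\le1$, and otherwise follows from the sub-Gaussian bound $(1-2gk_j/T)^{-1/2}$. In every case the factor is at most $e^{gk_j}$.

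For any set of coordinates, the probability that the $k_j$ take prescribed values $l_j$ is at most $\prod\mu_j^{l_j}/l_j!$. Expanding the product, we bound (2.3) by

$$e^{2g}\prod_j\Big(1+\sum_{k\text{ large}}\frac{(e^g\mu_j)^k}{k!}\Big)\le e^{2g}\exp\Big\{\sum_j\sum_{k\ge2}\Big(\frac{4ge^{g+1}\mu_j}T\Big)^k\Big\}\le e^{2g}\exp\{Cg^2e^{2g}p\}.$$

For large $C_0$ this is at most $e^{2g+1}$. ∎

## 3. Main Results

**Theorem 3.1. Minimax separation rate.** Under (i)–(iv), the minimax separation rate for testing (1.2) is

$$\rho_n=\begin{cases}(n^2T)^{-\beta/(4\beta+1)}, & \text{(a) }\ \tau\le2\beta-\frac32,\\[3pt] (n\log n)^{-\beta/2}, & \text{(b) }\ \beta\ge1,\ \ \tau>2\beta-\frac32,\\[3pt] \Big(\dfrac{\log n}{n^2T}\Big)^{\beta/(4\beta+1)}, & \text{(c) }\ \beta<1,\ \ 2\beta-\frac32<\tau<\frac1{2\beta},\\[3pt] \Big(\dfrac{\log n}n\Big)^{1/2}, & \text{(d) }\ \beta<1,\ \ \tau\ge\frac1{2\beta}.\end{cases}$$

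The four regions cover all $\beta>1/2$, $\tau\ge0$, and meet at $(\beta,\tau)=(1,1/2)$. For fixed $T$, the classical rate $n^{-2\beta/(4\beta+1)}$ holds exactly when $\beta\ge3/4$. We prove the theorem through four propositions.

Both tests use a kernel $W$ whose transform is smooth, even, between $0$ and $1$, equal to $1$ on $[-\frac12,\frac12]$ and zero outside $[-1,1]$. Put $W_K(x)=KW(Kx)$, so the bandwidth is $1/K$. Then

$$\|f-W_K*f\|\le CK^{-\beta}\|f\|_\beta .$$

For two arrays $\xi,\xi'$ of $T$ functions, define

$$S(\xi,\xi')=\frac1{T-1}\sum_t\langle\xi_t-\bar\xi,\xi_t'-\bar\xi'\rangle=\frac1T\sum_t\langle\xi_t,\xi_t'\rangle-\frac1{T(T-1)}\sum_{s\ne t}\langle\xi_s,\xi_t'\rangle. \tag{3.1}$$

Note that $2S(\mu,\mu)$ is the average of $\|\mu_s-\mu_t\|^2$ over $s\ne t$.

Split each sample into five parts of size $n_1=\lfloor n/5\rfloor$. Standardize the last four with the sample mean and variance of the first. This gives $z_{tj}=u_t^0+v_t^0e_{tj}$. By Hoeffding's inequality, with probability tending to one uniformly over the parameters,

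$$\max_t\big(|u^0_t|+|v^0_t-1|\big)\le C\sqrt\delta. \tag{3.2}$$

In the next two proofs we condition on the first parts and assume (3.2).

**Proposition 3.1.** Let $\beta\ge3/4$, $1\le K\le\sqrt{n\log n}$ and

$$\rho^2=K^{-2\beta}+e^{CK^2/n}\frac{\sqrt K}{n\sqrt T},$$

with $C$ large enough. For every $\alpha>0$ there is $C_\alpha$ with $\limsup R_n(C_\alpha\rho)\le\alpha$.

**Proof.** Fix $t$ and drop it from the notation. Put $\ell=K^2/n$ and

$$V=(z,z^2-1),\qquad\theta=EV,\qquad g(z,\vartheta)=\frac{z-\vartheta_1}{\sqrt{1+\vartheta_2-\vartheta_1^2}} .$$

For $\vartheta\in\mathbb D$ we have $g(z,\vartheta)=e+\epsilon_\vartheta(e)$. Here $\epsilon_\vartheta$ is affine with complex coefficients of order $r=|\vartheta-\theta|$.

The kernel $W_K$ is entire. From the second part of the sample, form

$$\Phi(\vartheta)=\frac1{n_1}\sum_jW_K\big(\cdot-g(z_j,\vartheta)\big)=\sum_{k\ge0}\frac{(-1)^k}{k!}\frac1{n_1}\sum_j\epsilon_\vartheta(e_j)^kW_K^{(k)}(\cdot-e_j). \tag{3.3}$$

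Let $\xi=U\Phi$, with the $V_i$ taken from the third part. This is a real function computed from the data. Write $\Phi=\bar\Phi+\Phi^\circ$, where $\bar\Phi=E\Phi$. Then $\bar\Phi(\theta)=W_K*f$.

Consider $\bar\Phi$ first. Cut $\epsilon_\vartheta$ off smoothly outside $[-M,M]$. Multiplication by the resulting function has norm at most $Cr$ for $\|\cdot\|_{3/4}$. So for $k\ge1$,

$$\|W_K^{(k)}*(\epsilon_\vartheta^kf)\|\le K^{k-3/4}\|\epsilon_\vartheta^kf\|_{3/4}\le LK^{-3/4}(CKr)^k .$$

Lemma 2.3 with $B=LK^{-3/4}$ gives

$$\|E\xi-W_K*f\|\le Le^{-\sqrt n},\qquad E\|U\bar\Phi-W_K*f\|^2\le Ce^{C\ell}\sqrt K/n. \tag{3.4}$$

Next regard $\Phi^\circ$ as a map into the Hilbert space of square integrable random functions. The centred $k$th term of (3.3) has norm at most $C\sqrt{K/n}\,(CKr)^k/k!$. If $\|h\|=1$, its inner product with $h$ has root mean square at most $Cn^{-1/2}(CKr)^k/k!$, because $f$ is bounded and $\|W_K^{(k)}*h\|\le K^k$. Two applications of Lemma 2.3 give

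$$E\|U\Phi^\circ\|^2\le Ce^{C\ell}K/n,\qquad E\langle U\Phi^\circ,h\rangle^2\le Ce^{C\ell}/n. \tag{3.5}$$

Given the $V_i$, the mean of $U\Phi^\circ$ is zero, so it is uncorrelated with $U\bar\Phi$. A covariance operator satisfies $\|\Sigma\|_{\rm HS}^2\le\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma\le(\operatorname{tr}\Sigma)^2$. By (3.4) and (3.5), the covariance operator of $\xi$ has Hilbert–Schmidt norm at most

$$\nu=Ce^{C\ell}\sqrt K/n .$$

Construct an independent copy $\xi'_t$ of each $\xi_t$ from the last two parts. Put $\mu_t=E\xi_t$ and $D=S(\mu,\mu)$. From (3.1),

$$ES(\xi,\xi')=D,\qquad \operatorname{Var}S(\xi,\xi')\le\frac{2D\nu+\nu^2}{T-1}\le C(D\rho^2+\rho^4). \tag{3.6}$$

Also $\|\mu_t-f_t\|\le C\rho$. Thus $D\le C\rho^2$ under $H_0$, and always $\sqrt{2D}\ge\Delta-C\rho$. Reject when $S(\xi,\xi')$ exceeds a large multiple of $\rho^2$, and apply Chebyshev's inequality. ∎

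In (c) and (d) the required bandwidth is far smaller than the error of the sample mean. The second test therefore aligns the samples by their fine structure.

**Proposition 3.2.** Let $\beta<1$ and $\rho=\{\log n/(n^2T)\}^{\beta/(4\beta+1)}+\sqrt\delta$. Then $R_n(C\rho)\to0$ for some $C$.

**Proof.** Put $K=\rho^{-1/\beta}$ and $N=nT$. Since $\beta>1/2$,

$$K\delta\le1,\qquad \sqrt{K\delta/N}\le\rho^2,\qquad\delta\le\rho^2. \tag{3.7}$$

Let $\mathcal G$ consist of the points $(u,v)\in n^{-2}\mathbb Z^2$ with $|u|,|v-1|\le C_1\sqrt\delta$, where $C_1$ is large. An *alignment* is a choice of $(u_t,v_t)\in\mathcal G$ for every $t$. There are at most $n^{4T}$ alignments.

For each alignment, compute

$$\xi_t=\frac1{n_1}\sum_jW_K(\cdot-u_t-v_tz_{tj})$$

from the second part, and $\xi_t'$ likewise from the third. Their mean is $\mu_t=W_K*p_t$, where $p_t\le C$ is the density of $u_t+v_tz_{tj}$. Put $\eta=\xi-\mu$, $\eta'=\xi'-\mu$ and $D=S(\mu,\mu)$.

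We claim that, with probability tending to one uniformly over the parameters,

$$|S(\xi,\xi')-D|\le D/2+C\rho^2\quad\text{for all alignments.} \tag{3.8}$$

Let $x=5T\log n$, so that $x/N=5\delta$ and $n^{4T}e^{-x}\to0$.

*Linear terms.* The variable $S(\mu,\eta)$ is a sum of independent centred terms bounded by $C/N$, with total variance at most $CD/N$. By Bernstein's inequality, its modulus is at most $C(\sqrt{D\delta}+\delta)$ outside an event of probability $2e^{-x}$. The same holds for $S(\mu,\eta')$.

*Terms with $s\ne t$ in $S(\eta,\eta')$.* Let $H=W_K*W_K$. Their sum has the form in Lemma 2.1. Each nonzero $h_{ij}$ is the doubly centred kernel $H(Z_i-Z_j')$ divided by $n_1^2T(T-1)$. We have $\|H\|_\infty+\|H\|^2\le CK$, and convolution by $H$ is a contraction of $L_2$. Hence

$$\mathsf A\le CK/N^2,\qquad\mathsf B^2\le CK/N^3,\qquad\mathsf C^2\le CK/N^2,\qquad\mathsf D\le C/N .$$

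By (3.7), outside an event of probability $Ce^{-x}$ the sum has modulus at most

$$C\big(\sqrt{K\delta/N}+\delta+\sqrt K\delta^{3/2}+K\delta^2\big)\le C\rho^2.$$

*Terms with $s=t$.* Here a union bound would lose too much. However, $Q_t(v_t)=\langle\eta_t,\eta_t'\rangle$ is the average of the doubly centred kernel $H(v_t(z-z'))$, and so does not depend on $u_t$. The variable $T^{-1}\sum_tQ_t(1)$ has mean zero and variance at most $CK/(n^2T)=o(\rho^4)$.

Since $\int w^2H'(w)^2dw\le CK$, we have $E(dQ_t/dv)^2\le CK/n^2$. Integration in $v$ gives

$$E\sup_{|v-1|\le C_1\sqrt\delta}|Q_t(v)-Q_t(1)|\le C\sqrt{K\delta}/n=o(\rho^2).$$

Markov's inequality for these terms, and a union bound for the preceding ones, prove (3.8).

Under $H_0$, choose $(u_t,v_t)$ nearest to $(-u_t^0/v_t^0,\,1/v_t^0)$. Then $\|\mu_t-W_K*f_1\|\le Cn^{-2}\|W_K'\|\le C\rho$, so $D\le C\rho^2$.

In general, every alignment satisfies $\|p_s-p_t\|\ge d(f_s,f_t)/2$ and $\|\mu_t-p_t\|\le C\rho$. Hence $\sqrt{2D}\ge\Delta/2-C\rho$. By (3.8), it suffices to reject when the minimum of $S(\xi,\xi')$ over alignments exceeds a large multiple of $\rho^2$. ∎

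For the lower bounds we take $\sigma_t=1$ and use the following standard fact. Suppose one prior is supported by $H_0$ and another gives probability $1-o(1)$ to $\{\Delta\ge\rho\}$. If $P,Q$ are the resulting laws of the data, then $R_n(\rho)\ge1-\operatorname{TV}(P,Q)-o(1)$.

**Proposition 3.3.** Let $\rho=(n\log n)^{-\beta/2}$ if $\beta\ge1$, and $\rho=\sqrt\delta$ if $\beta<1$. For every $\tau\ge0$ there is $c>0$ with $R_n(c\rho)\to1$.

**Proof.** Apply Lemma 2.4 with derivative order $\lceil(\tau+3)\log n\rceil$. It gives $\omega_0\in20\pi\mathbb N$, with $\omega_0\asymp\sqrt{n\log n}$, such that

$$E_*|\varphi_{\pi_y}(\xi)|^2\le n^{-2\tau-6}\qquad(|\xi|\ge\omega_0). \tag{3.9}$$

For distinct $\omega_1,\dots,\omega_J\in\omega_0\mathbb N$ and $\theta\in[0,2\pi)^J$, put

$$w_\theta(x)=a\sum_{j=1}^J\cos(\omega_jx+\theta_j),\qquad g_\theta=f_*(1+w_\theta),\qquad\lambda=na^2J .$$

The triple zeros of $\varphi_*$ show that $g_\theta$ has integral one, mean zero and variance one. Thus $g_\theta\in\mathcal F$ whenever $aJ\max_j\omega_j^\beta\le c$.

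*Step 1. The phases cannot be seen.* Let $P_\theta$ be the law of a sample of size $n$ from $g_\theta(\cdot-m)$, with $m\sim\pi$. For an integer $q$, let $\mathcal K=\{k\in\mathbb Z^J:0<\sum|k_j|\le q\}$. Suppose that

$$k\cdot\omega\ne0\ \ (k\in\mathcal K),\qquad|\mathcal K|\le n,\qquad e^\lambda\le n,\qquad\sum_{r>q}\frac{\lambda^r}{r!}\le n^{-2\tau-2}. \tag{3.10}$$

The density of $P_\theta$ relative to the $P_*$-law of $y$ is $E_*(\Lambda|y)$, where

$$\Lambda=\prod_{i\le n}\{1+w_\theta(y_i-m)\}=\sum_{I\subset\{1,\dots,n\}}\ \prod_{i\in I}w_\theta(y_i-m).$$

Under $P_*$ these terms are orthogonal, with second moments $(a^2J/2)^{|I|}$. Let $\Lambda'$ be the sum over $|I|\le q$. Then $E_*|\Lambda-\Lambda'|\le n^{-\tau-1}$ and $E_*\Lambda'^2\le e^\lambda$.

Expanding the cosines gives

$$\Lambda'=A_0(y)+\sum_{k\in\mathcal K}A_k(y)e^{ik\cdot(\theta-m\omega)},$$

where the $A_k$ depend on neither $\theta$ nor $m$. Averaging $E_*\Lambda'^2$ over $\theta$ shows that $E_*|A_k|^2\le e^\lambda$. Each $k\cdot\omega$ is a nonzero multiple of $\omega_0$, so (3.9) yields

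$$E_*\big|E_*(\Lambda'|y)-A_0\big|\le|\mathcal K|e^{\lambda/2}n^{-\tau-3}\le n^{-\tau-1}.$$

Therefore $\operatorname{TV}(P_\theta,P_0)\le2n^{-\tau-1}$ for every $\theta$.

Give the $m_t$ independent priors $\pi$. Under the null take every $f_t=g_0$. Under the alternative replace $\lfloor T/2\rfloor$ of them by $g_\theta$. The total variation distance is at most $2Tn^{-\tau-1}\to0$, and $\Delta\ge d(g_0,g_\theta)/2$.

*Step 2. The phases change the shape.* We want $d(g_0,g_\theta)\ge ca\sqrt J$. By Lemma 2.2, we need only consider

$$|u|+|v-1|\le Ca\sqrt J. \tag{3.11}$$

For the choices made below, (3.11) implies $|v-1|\max_j\omega_j=o(\omega_0)$. The zeros and the rapid decay of $\varphi_*$ then give

$$\varphi_{g_0}(\omega_j)=\frac a2,\qquad\varphi_{g_\theta^{u,v}}(\omega_j)=\frac a2e^{i(u\omega_j-\theta_j)}\varphi_*\big((v-1)\omega_j\big)+o(a).$$

The functions $e^{i\omega_jx}$ are orthogonal on $[-3,3]$, which contains both supports. Taking the inner product with their sum,

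$$\|g_0-g_\theta^{u,v}\|\ge ca\sqrt J\,\{1-\Gamma-o(1)\},\qquad\Gamma=\frac1J\sum_j\varphi_*\big((v-1)\omega_j\big)\cos(u\omega_j-\theta_j).$$

It remains to arrange (3.10), together with $\Gamma\le4/5$ on (3.11).

*Step 3. The case $\beta\ge1$.* Take $J=1$, $\omega_1=\omega_0$, $a=c_1\omega_0^{-\beta}$ and $q=\lceil\log n\rceil$. Then $g_\theta\in\mathcal F$ and $\lambda\le1$, so (3.10) holds. Choose the phase with $e^{i\theta_1}=-1$. On (3.11), $(|u|+|v-1|)\omega_0\le Cc_1$, so $\Gamma\le0$ for small $c_1$.

*Step 4. The case $\beta<1$.* Fix $0<\kappa<1/(2\beta)-1/2$. Take

$$J=\lceil100\log n\rceil,\qquad q=\lceil\eta J\rceil,\qquad a^2=c_1/n .$$

For a small constant $\eta>0$,

$$|\mathcal K|\le\binom{2J+q}q\le(3eJ/q)^q\le n^{\kappa/2}.$$

Draw the $\omega_j/\omega_0$ independently and uniformly from $\{1,\dots,\lceil n^\kappa\rceil\}$. Each relation $k\cdot\omega=0$ has probability at most $n^{-\kappa}$, so some choice avoids all $k\in\mathcal K$. Fix such a choice. Its frequencies are distinct, $\max\omega_j=o(n)$, and $aJ\max\omega_j^\beta\to0$.

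Since $\lambda=c_1J$, the series in (3.10) is at most $2(ec_1/\eta)^{\eta J}$. Thus (3.10) holds for small $c_1$.

Finally, draw $\theta$ uniformly. We have $\Gamma\le J^{-1}\sum_j|\cos(u\omega_j-\theta_j)|$. For fixed $u$, this average has mean less than $0.64$. By Hoeffding's inequality it exceeds $3/4$ with probability at most $n^{-2}$. A union bound over $n$ equally spaced points of $[-1,1]$, together with $\max\omega_j=o(n)$, gives a $\theta$ for which $\Gamma\le4/5$ whenever $|u|\le1$.

In both cases $a\sqrt J\asymp\rho$. ∎

**Proposition 3.4.** (1) For every $\alpha>0$ there is $c_\alpha>0$ with

$$\liminf R_n\big(c_\alpha(n^2T)^{-\beta/(4\beta+1)}\big)\ge1-\alpha.$$

(2) In case (c) of Theorem 3.1, $R_n(c\rho_n)\to1$ for some $c>0$.

**Proof.** Let $\psi$ be the $q$th derivative of a smooth function compactly supported in $(0,1)$, normalized so that $\|\psi\|=1$. Here $q\ge3$ is a constant depending on $\beta,\tau$. For an integer $K$ and $\zeta\in\{-1,1\}^K$, put

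$$w_\zeta(x)=a\sum_{k=0}^{K-1}\zeta_k\psi\big(K(x+\tfrac12)-k\big),\qquad a=c_1K^{-\beta},\qquad g_\zeta=f_*(1+w_\zeta).$$

Then $w_\zeta$ is supported in $[-\frac12,\frac12]$ and $\|w_\zeta\|=a$. Its moments of orders $0,1,2$ vanish. Interpolation between integer orders gives $\|w_\zeta\|_\beta\le Cc_1$. Hence $g_\zeta\in\mathcal F$ for small $c_1$. Below, $K$ always exceeds a positive power of $n$.

*Step 1. The alternative.* Take $f_t=g_{\zeta_t}$ with independent uniform $\zeta_1,\dots,\zeta_T$. We show that $\Delta\ge ca$ with probability tending to one.

By Lemma 2.2, we may restrict attention to $|u|+|v-1|\le Ca$. Then $f_*$ and $f_*^{u,v}$ are constant on $[-\frac12,\frac12]$, so

$$\langle g_\zeta-g_{\zeta'}^{u,v},w_\zeta\rangle=f_*(0)\big\{a^2-\langle w_{\zeta'}^{u,v},w_\zeta\rangle\big\},$$

where $w^{u,v}=v^{-1}w((\cdot-u)/v)$. Given $\zeta'$, the last inner product is a sum of independent signs with variance at most $2a^4/K$. It exceeds $a^2/4$ with probability at most $e^{-K/64}$. It is also Lipschitz in $(u,v)$ with constant $Ca^2K$.

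Use a net of $CK^2$ points and a union bound over pairs. Outside an event of probability $CT^2K^2e^{-K/64}$, all these inner products are at most $a^2/2$. Then $d(f_s,f_t)\ge ca$ for all $s\ne t$.

*Step 2. Proof of (1).* Take $m_t=0$ and $K=\lceil(n^2T)^{1/(4\beta+1)}\rceil$, and let every $f_t=f_*$ under the null. The second moment of the likelihood ratio is

$$\Big[E\big(1+f_*(0)a^2\zeta^\top\zeta'/K\big)^n\Big]^T\le\exp\Big(\frac{Tn^2a^4}{2K}\Big)\le e^{c_1^4/2}.$$

This is as close to one as we wish for small $c_1$.

*Step 3. The null for (2).* Take $K=\lceil(n^2T/\log n)^{1/(4\beta+1)}\rceil$. Then

$$\gamma:=Tn^2a^4/K\sim c_1^4\log n .$$

The two inequalities on $\tau$ in (c) give a $\kappa\in(0,1)$ with

$$K\ge n^{1/2+2\kappa},\qquad K\ge Tn^{2\kappa}. \tag{3.12}$$

Under the null, take $f_1=\dots=f_T=g_\zeta$ with a single uniform $\zeta$. Under both hypotheses, let the $m_t$ be independent with law $\pi$. Call the resulting laws $P$ (null) and $Q$ (alternative).

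Let $I=[-\frac34,\frac34]$, and condition on the indices and values of the observations outside $I$. Since $|m_t|\le1/4$, these have the same law under $P$, under $Q$, and in the unperturbed model. Conditionally, the signs keep their priors and are independent of the $m_t$. The $m_t$ are independent, with the posterior densities $\pi_t$ of Lemma 2.4. Given these parameters, the $n_t$ remaining observations of sample $t$ have density $1+w(\cdot-m_t)$ relative to the uniform law on $I$, where $w$ is that sample's perturbation.

Take $q$ large. By Lemma 2.4, Markov's inequality and Hoeffding's inequality, with probability tending to one every sample has $N_q\le n^{q(1/2+\kappa)}$ and $n_t\ge n/4$. We work on this event. Lemma 2.4 and Fourier inversion give

$$\int|\pi_t^{(q)}|\le n^{q(1/2+\kappa)},\qquad\|\pi_t\|_\infty\le Cn^{1/2+\kappa}. \tag{3.13}$$

Let $L_P,L_Q$ be the conditional densities of the remaining observations relative to the product of uniform laws. Integrals below refer to that product. It suffices to prove $\int(L_P-L_Q)^2\to0$ uniformly.

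*Step 4. Three second moments.* Let $m_t'$ be an independent copy of $m_t\sim\pi_t$. Let $r(s)=\int\psi(x)\psi(x+s)dx$, and define

$$b_t(j)=\frac{2n_t}{3n}\,r\big(j+K(m_t-m_t')\big)\quad(|j|<K),\qquad B_t=\frac{na^2}K\big(b_t(k-l)\big)_{0\le k,l<K}.$$

The function $r$ is supported in $(-1,1)$ and $|r|\le1$. So $b_t$ has entries in $[-1,1]$ and is supported on at most two adjacent coordinates. Also, $r$ is the $q$th derivative of a compactly supported smooth function. By (3.12), (3.13) and $q$ integrations by parts,

$$P(b_t(j)\ne0)\le Cn^{-\kappa},\qquad|Eb_t|\le C\sqrt K\,n^{-q\kappa}\le\frac1{nT^2}, \tag{3.14}$$

provided $q$ was chosen large enough.

Each of $\int L_P^2$, $\int L_PL_Q$ and $\int L_Q^2$ equals $E\prod_t(1+X_t/n_t)^{n_t}$, where respectively

$$X_t=\zeta^\top B_t\zeta',\qquad X_t=\zeta^\top B_t\zeta_t',\qquad X_t=\zeta_t^\top B_t\zeta_t' ,$$

and all the sign vectors are independent. Given the $b_t$, the sum $\sum_tX_t$ is in each case a bilinear form in signs. By (3.12), the squared operator norm of its matrix is at most

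$$(2Tna^2/K)^2=4\gamma T/K\le\epsilon:=n^{-\kappa}.$$

The squared Hilbert–Schmidt norms are respectively $S_0+S_1$, $S_0$ and $S_0$, where

$$S_0=\sum_t\|B_t\|_{\rm HS}^2\le2\gamma,\qquad S_1=\frac\gamma T\sum_{s\ne t}\sum_j\Big(1-\frac{|j|}K\Big)b_s(j)b_t(j).$$

Since $|X_t|/n_t\le a^2\le1/2$,

$$e^{\sum X_t}\Big(1-\sum_tX_t^2/n_t\Big)\le\prod_t(1+X_t/n_t)^{n_t}\le e^{\sum X_t}.$$

Use the right inequality for $\int L_P^2$ and $\int L_Q^2$, and the left one for $\int L_PL_Q$. The correction term in the latter has expectation at most $Ce^{C\gamma}/n$. This follows from the Cauchy–Schwarz inequality, Lemma 2.5 and $E(X_t^4|b_t)\le9\|B_t\|_{\rm HS}^4$.

Lemma 2.5 now gives

$$\begin{aligned}\int(L_P-L_Q)^2&\le E\Big[e^{(1+\epsilon)(S_0+S_1)/2}-2e^{(1-\epsilon)S_0/2}+e^{(1+\epsilon)S_0/2}\Big]+Ce^{C\gamma}/n\\&\le E\big[|S_1|e^{S_0+S_1}\big]+Ce^{C\gamma}n^{-\kappa}.\end{aligned} \tag{3.15}$$

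*Step 5. The remaining term.* We have $0\le S_0+S_1\le(\gamma/T)|\sum_tb_t|^2$. For small $c_1$, (3.14) and Lemma 2.6 give $Ee^{2(S_0+S_1)}\le e^{C_0\gamma}$.

The inner sum in $S_1$ is bounded by $2$ and is nonzero with probability at most $Cn^{-\kappa}$. Expand $ES_1^2$. Products in which the two unordered pairs $\{s,t\}$ coincide contribute at most $C\gamma^2n^{-\kappa}$. Every other product contains an index that occurs only once. By the second bound in (3.14), these contribute at most $C\gamma^2/n$ in total.

By the Cauchy–Schwarz inequality, (3.15) is at most $Ce^{C\gamma}n^{-\kappa/2}$. This tends to zero for small $c_1$. Hence $\operatorname{TV}(P,Q)\to0$, while $a\asymp\rho_n$. ∎

**Proof of Theorem 3.1.** In (a), $\beta\ge3/4$ and $K=(n^2T)^{1/(4\beta+1)}$ satisfies $K^2\le Cn$. Apply Propositions 3.1 and 3.4(1).

In (b), take $K^2=c_1n\log n$ in Proposition 3.1. The second term of $\rho^2$ is $n^{Cc_1-3/4-\tau/2+o(1)}$. It is negligible for small $c_1$, because $3/4+\tau/2>\beta$. Proposition 3.3 gives the lower bound.

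In (c) and (d), Proposition 3.2 gives the upper bound. Its first term dominates when $\tau<1/(2\beta)$, and its second otherwise. The lower bounds are Propositions 3.4(2) and 3.3. ∎

**Remark 3.1.** If $m_t,\sigma_t$ are known, the rate is $(n^2T)^{-\beta/(4\beta+1)}$ in all four regions. Indeed, Proposition 3.4(1) uses $m_t=0$ and $\sigma_t=1$, and ordinary kernel estimators satisfy (3.6) with $\nu=C\sqrt K/n$ for every $K\ge1$. So the unknown $m$ and $\sigma$ leave the rate unchanged exactly in region (a).

**Remark 3.2.** In (a) and (b), the theorem also holds with $\|f_s-f_t\|$ in place of $d(f_s,f_t)$. The proof of Proposition 3.1 applies unchanged, and the lower bounds carry over because $d(f,g)\le\|f-g\|$.

The comparison of one shared random signal with independent ones also answers Collier's question. In his model one observes $Y_j=h_j+\sigma\xi_j$ and $Y_j'=h_j'+\sigma\xi_j'$, $j\ge1$, with independent standard complex Gaussian noise. Both $h$ and $h'$ lie in the ball $\{\sum j^{2s}|h_j|^2\le L^2\}$, and their distance is given by

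$$d^2=\inf_\phi\sum_j|h_j-e^{-ij\phi}h_j'|^2 .$$

**Proposition 3.5.** For all $s,L>0$ there is $c>0$ such that the minimax sum of errors for testing $d=0$ against $d\ge c(\sigma^2\sqrt{\log\sigma^{-1}})^{2s/(4s+1)}$ tends to one as $\sigma\to0$.

**Proof.** Choose a prime $K\asymp(\sigma^2\sqrt{\log\sigma^{-1}})^{-2/(4s+1)}$, and put $a^2=c_1\sigma^2\sqrt{\log K/K}$. Let $h_j/a$, $j\le K$, be independent standard complex Gaussian, and let $h_j=0$ for $j>K$. Under $P$, put $h_j'=e^{ij\phi}h_j$, with $e^{i\phi}$ a uniform $K$th root of unity. Under $Q$, let $h'$ be an independent copy of $h$.

For small $c_1$, both sequences lie in the ball with probability tending to one, so conditioning on this event changes each law by $o(1)$. Under $Q$, with probability tending to one,

$$d^2\ge\sum_j(|h_j|-|h_j'|)^2\ge cKa^2\asymp K^{-2s}.$$

Put $\varrho=a^2/(a^2+\sigma^2)$, and let $\phi'$ be an independent copy of $\phi$. Gaussian integration gives

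$$E_Q\Big(\frac{dP}{dQ}\Big)^2=E\prod_{j=1}^K\big|1-\varrho^2e^{ij(\phi-\phi')}\big|^{-2}=\frac{(1-\varrho^2)^{-2K}}K+\frac{K-1}K(1-\varrho^{2K})^{-2}.$$

Since $K\varrho^2\le c_1^2\log K$, this tends to one for small $c_1$. ∎

## 4. Application to Income Distribution

The Family Expenditure Survey data used by Li and Chai cover $T=20$ years with about $n=7000$ households each, so $\log T/\log n\approx0.34$. At this value of $\tau$, region (a) applies for $\beta$ above about $0.92$. In particular, for densities with one square integrable derivative, the Hildenbrand–Kneip hypothesis can be tested at the same rate as if every yearly mean and variance were known.

Within one year, the ages 20 to 85 give $T=66$ groups with about 100 households on average, so $\log T/\log n\approx0.91$. Region (a) then requires $\beta$ above about $1.2$. With only one derivative, the assumption of a common error density across ages falls in region (b), where the rate is set by the group size alone.

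These figures only place the two designs among the four regimes. Theorem 3.1 is asymptotic, it assumes equal group sizes and bounded standardized errors, and we have not reanalysed the data.

Both tests use $\beta$, $M$ and $L$. The search in Proposition 3.2 takes polynomial time for bounded $T$, but not for $\tau>0$. We do not know whether a polynomial time test attains the rates (c) and (d) in that case.

## Reference

Bandeira, A.S., Niles-Weed, J. and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment, *Mathematical Statistics and Learning*, **2**, 25-75.

Bigot, J. and Gadat, S. (2010). A deconvolution approach to estimation of a common shape in a shifted curves model, *Ann. Statist.*, **38**, 2422-2464.

Collier, O. (2012). Minimax hypothesis testing for curve registration, *Electron. J. Statist.*, **6**, 1129-1154.

Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In: *High Dimensional Probability II*, Birkhäuser, 13-38.

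Hildenbrand, W. and Kneip, A. (1996). Aggregate consumption expenditure and income distribution effects, Discussion Paper No. A-510, SFB 303, University of Bonn.

Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Kim, I. (2021). Comparing a large number of multivariate distributions, *Bernoulli*, **27**, 419-441.

Kneip, A. and Utikal, K.J. (2001). Inference for density families using functional principal component analysis, *J. Amer. Statist. Assoc.*, **96**, 519-542.

Li, Z.Y. and Chai, G.X. Note on error density estimation in nonparametric regression and application to income data, Discussion Paper No. A-554, SFB 303, University of Bonn.

Pardo-Fernández, J.C. (2007). Comparison of error distributions in nonparametric regression, *Statistics & Probability Letters*, **77**, 350-356.

Perry, A., Wein, A.S., Bandeira, A.S. and Moitra, A. (2016). Optimality and sub-optimality of PCA for spiked random matrices and synchronization, arXiv:1609.05573.

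Romanov, E., Bendory, T. and Ordentlich, O. (2021). Multi-reference alignment in high dimensions: sample complexity and phase transition, *SIAM J. Math. Data Sci.*, **3**, 494-523.

Zhan, D. and Hart, J.D. (2014). Testing equality of a large number of densities, *Biometrika*, **101**, 449-464.
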